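\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[Growth of the First Derived Product]{Growth of the First Derived Product of Random Matrices: A Sharp Lower Bound and a Cauchy Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(A_n,B_n)$ be i.i.d. pairs of matrices with compactly supported law, where the law of $A_n\in SL(d,\R)$ is strongly irreducible and contracting. Let $T_n$ be the derivative of $S_n=A_n\cdots A_1$ in the direction $B$. For symmetric walks on $SL(2,\R)$, under a non-degeneracy condition on $B$, we prove that $\|T_n\|/\|S_n\|$ has exact order $1/F^{-1}(1/n)$ in probability, where $F$ is the correlation integral of the Furstenberg measure. This order is $n$ if that measure has an $L^2$ density and is superlinear otherwise. It can exceed any prescribed power of $n$, and a law of large numbers never holds. In every dimension, if the Furstenberg measures of the walk and of its transpose have $L^2$ densities, the derivative of $\frac1n\log\|S_nx\|$ has a Cauchy limit law with explicit parameters. If the walk also generates a dense semigroup, this law degenerates only when $B$ is an infinitesimal conjugation plus a scalar multiple of $A$.
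\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Let $\{(A_n,B_n)\}_{n\in\mathbb Z}$ be i.i.d. with a compactly supported law on $SL(d,\R)\times M(d,\R)$, $d\ge2$. Suppose that the law $\mu$ of $A_1$ is strongly irreducible and contracting. \emph{These assumptions hold throughout the paper.} The product $S_n$ and the \emph{first derived product} $T_n$ are defined by
\[
(A_n+\epsilon B_n)\cdots(A_1+\epsilon B_1)=S_n+\epsilon T_n+O(\epsilon^2).
\]
For a fixed unit vector $x$, Wang \cite{Wang} studied the quantities
\begin{equation}\label{eq:three}
\frac{\|T_n\|}{\|S_n\|},\qquad \varphi_n:=\frac{\|T_nx\|}{\|S_nx\|},\qquad \psi_n:=\frac{\ip{S_nx}{T_nx}}{\|S_nx\|^2}.
\end{equation}
Note that $\psi_n/n$ is the directional derivative of the finite-time Lyapunov exponent $\frac1n\log\|S_nx\|$.

The main results of \cite{Wang} (Theorem 8.4, Corollary 8.6(c), Theorem 9.1 and Section 10) assert that, after division by $n$, these quantities converge almost surely to $|\E\xi_1|$, $|\E\xi_1|$ and $\E\xi_1$. Here
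\begin{equation}\label{eq:xi}
\xi_n:=\frac{\ip{\tZ_n}{X_nZ_n}}{\ip{\tZ_n}{Z_n}},\qquad X_n:=B_nA_n^{-1},\qquad \Delta_n:=|\ip{\tZ_n}{Z_n}|,
\end{equation}
and $Z_n,\tZ_n$ are the limit directions of the past product and of the transposed future product. They are independent, and their laws $\nu,\nu^*$ are the Furstenberg measures of $\mu$ and of its transpose.

The argument in \cite{Wang} relies on the claim that $1/\Delta_0$ is bounded \cite[Lemma 4.3(g)]{Wang}. This holds under the cone condition of Ruelle \cite{Ruelle}, but by independence it fails whenever the supports of $\nu$ and $\nu^*$ contain orthogonal lines. We ask how large $T_n$ is in that case, and what takes the place of the limit $\E\xi_1$.

Small angles between Oseledets directions have been studied for other purposes. Bochi and Lessa \cite{BoLe} consider their log-integrability. They also underlie the upper bounds on the H\"older regularity of Lyapunov exponents due to Halperin (see \cite{ST}) and to Bezerra and Duarte \cite{BD}. The closest limit theorem we know is that of Aizenman and Warzel \cite{AW}, who obtain Cauchy laws for scaling limits of random Herglotz functions, such as the energy derivative of the log-determinant of a random operator. That structure is not available for a general direction $B$.

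\subsection{Main Results}
Our first result is a lower bound with a matching upper bound. Let $d=2$, and let $\mu$ be \emph{symmetric}, meaning that $A_1^{-1}$ and $A_1$ have the same law. Assume one of the following:
\begin{enumerate}[label=(N\arabic*)]
\item there is $c>0$ such that, almost surely, $\det(v,X_1v)\ge c$ for all unit vectors $v$;
\item the law of $(A_1,B_1)$ has finite support, and $\PP(S_n=\pm I,\ T_n\notin\R I)>0$ for some $n$.
\end{enumerate}
If $\mu$ has finite support and $B_n$ is a function of $A_n$, the functions violating (N2) form a linear subspace. This subspace is proper: with $J$ the rotation by $\pi/2$, the direction $B_n=JA_n$ satisfies both conditions. Define
\begin{equation}\label{eq:an}
F(t):=\nu\otimes\nu\{(u,v):|\sin\angle(u,v)|\le t\},\qquad \frac1{a_n}:=\min\Big\{t:F(t)=\frac1n\Big\}.
\end{equation}
We prove that each quantity $\Theta_n$ in \eqref{eq:three} satisfies, for all $K\ge1$ and $\epsilon>0$,
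\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\PP(|\Theta_n|>Ka_n)\le CK^{-c},\qquad
\limsup_{n\to\infty}\ \sup_{b\in\R}\PP(|\Theta_n-b|\le\epsilon a_n)\le C\epsilon
\end{equation}
(see Theorem \ref{thm:growth}). Thus $a_n$ is the exact order both of $\Theta_n$ and of its fluctuations.

One always has $a_n\ge cn$. So the limit theorems of \cite{Wang} quoted above fail for all these walks, even in probability and along subsequences. Moreover, $\Theta_n/n$ is tight if and only if $\nu$ has an $L^2$ density, and otherwise $|\Theta_n|/n\to\infty$ in probability (see Corollary \ref{cor:dich}). Four matrices in $SL(2,\mathbb Z)$ suffice to make $a_n$ exceed any prescribed power of $n$ (see Example \ref{ex:power}).

Our second result holds in every dimension, without symmetry, (N1) or (N2). If $\nu$ and $\nu^*$ have $L^2$ densities, then
\[
\frac{\psi_n}{n}\Longrightarrow\bar\xi+\beta\,\mathcal C ,
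\]
where $\mathcal C$ is a standard Cauchy variable, $\bar\xi$ is the principal value of $\E\xi_1$, and $\beta\ge0$ is an explicit integral (see Theorem \ref{thm:cauchy}). The formula of \cite{Wang} therefore survives as the median of the limit. If the support of $\mu$ also generates a dense subsemigroup of $SL(d,\R)$, then $\beta=0$ exactly when $B_1\in YA_1-A_1Y+\R A_1$ almost surely for a fixed matrix $Y$ (see Theorem \ref{thm:rigid}). No density is required of $\mu$ itself.

\subsection{Key Ideas}
Up to an error that is bounded in probability relative to $\|S_n\|$, we have $T_n=\Sigma_nS_n$, where $\Sigma_n:=\xi_1+\dots+\xi_n$. This sum is driven by the times at which $\Delta_n$ is small. For a symmetric walk on $SL(2,\R)$, $\Delta_0$ is the distance between two i.i.d. points of a circle, so $\PP(\Delta_0\le t)\ge ct$ by the pigeonhole principle.

Two things could still make $\Sigma_n$ small. First, small angles might arrive in long clusters. We exclude this by applying a spectral gap to a maximal function of $\nu$, which lies in $L^2$ even when $\nu$ is singular. Second, the terms of a cluster might cancel. Condition (N1) gives them a common sign, and (N2) lets us change their sum without changing the product.

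Short clusters make the characteristic function of $\Sigma_n$ almost multiplicative in $n$, so both results reduce to computations on blocks of fixed length. This step is modelled on the theory of stable limits for dependent sequences \cite{DH,BJMW}. That theory assumes regularly varying tails, which we do not have for singular $\nu$.

\subsection{Outline}
Section \ref{sec:red} replaces $T_n$ by $\Sigma_n$. Section \ref{sec:angles} bounds the clusters of small angles, and Section \ref{sec:char} studies the characteristic function of $\Sigma_n$. The two main results are proved in Sections \ref{sec:sym} and \ref{sec:cauchy}. Section \ref{sec:ex} contains examples.

\subsection{Notations and Basic Definitions}
We work on the product space $\Omega$ with coordinates $\omega_n=(A_n,B_n)$ and shift $(\sigma\omega)_n=\omega_{n+1}$. The \emph{past} is $(\omega_n)_{n\le0}$ and the \emph{future} is $(\omega_n)_{n\ge1}$. We define $S_n$ for all $n\in\mathbb Z$ by $S_0=I$ and $S_n=A_nS_{n-1}$.

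Strong irreducibility means that the support of $\mu$ preserves no finite union of proper non-zero subspaces. Contracting means that some sequence of normalised products from the support tends to a matrix of rank one.

Norms of vectors and matrices are Euclidean, and $g^*$ is the transpose of $g$. Points of the projective space $\mathcal P$ are represented by unit vectors, with distance $\delta(x,y)=\|x\wedge y\|$ and action $g\cdot x=gx/\|gx\|$. We write $dx$ for the uniform probability on $\mathcal P$ and $\|\cdot\|_p$ for the norm of $L^p(dx)$. Put $\rho(g):=\|\wedge^2g\|/\|g\|^2$.

The positive constants $C,c$ depend only on the law of $\omega_1$ and may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\Rightarrow$ is convergence in distribution.

\section{Reduction to a Scalar Sum}\label{sec:red}

We use three classical facts, due to Furstenberg, Guivarc'h, Raugi and Le Page; see \cite[Part A, Chapters III, V, VI]{BL} and \cite[Chapters 13, 14]{BQ}.
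\begin{enumerate}[label=(C\arabic*)]
\item Almost surely, as $k\to\infty$, all limit points of the normalised matrices $A_n\cdots A_{n-k}$ have the same one-dimensional range $Z_n$. The matrices $A_{n+1}^*\cdots A_{n+k}^*$ define $\tZ_n$ in the same way. The laws $\nu,\nu^*$ are the unique stationary measures of $\mu$ and of its transpose.
\item For every unit vector $y$, both $\nu$ and $\nu^*$ give mass at most $Ct^c$ to $\{x:|\ip xy|\le t\}$.
\item $\E\rho(S_n)\le Ce^{-cn}$ for $n\ge0$. This follows from the simplicity of the top Lyapunov exponent and the large deviation estimates.
\end{enumerate}
By definition, $Z_n=A_n\cdot Z_{n-1}$ and $\tZ_{n-1}=A_n^*\cdot\tZ_n$ wherever these lines exist. Since $T_n=\sum_{j=1}^nS_nS_j^{-1}X_jS_j$, we get the following identity, observed in \cite[Section 5]{Wang}:
\begin{equation}\label{eq:sum}
\Sigma_n=\frac{\ip{\tZ_n}{T_nZ_0}}{\ip{\tZ_n}{S_nZ_0}}.
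\end{equation}

Call a family of random variables \emph{tame} if it is bounded in $L^p(\PP)$ for some $p>0$. Products of tame families are tame. For $j\le k$ and $g=S_kS_j^{-1}$, put
\[
r_{j,k}:=\frac{\|g\|}{\|gZ_j\|},\qquad \tilde r_{j,k}:=\frac{\|g\|}{\|g^*\tZ_k\|}.
\]
Since $Z_j,g,\tZ_k$ are independent, (C2) shows that $r_{j,k}$, $\tilde r_{j,k}$ and $1/\Delta_j$ are tame. The family $\|S_k\|/\|S_kx\|$, indexed by $k\ge0$ and unit vectors $x$, is tame because it is at most $\tilde r_{0,k}/|\ip{\tZ_0}x|$. The same holds for $\|S_k\|/\|S_k^*x\|$.

By (C3) and H\"older's inequality, each tame family has a $p\in(0,1]$ such that its members $V$ satisfy
\begin{equation}\label{eq:tame}
\E\big|V\rho(S_kS_j^{-1})\big|^p\le Ce^{-c(k-j)}.
\end{equation}
We also note that if $z$ is a unit vector and $\Pi$ is the orthogonal projection onto $h\cdot z$, then
\begin{equation}\label{eq:proj}
\|(I-\Pi)h\|\le\|\wedge^2h\|/\|hz\|,
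\end{equation}
because $\|(I-\Pi)hv\|=\|hv\wedge hz\|/\|hz\|$.

\begin{lemma}\label{lm:red}
The sequence $\|T_n-\Sigma_nS_n\|/\|S_n\|$ is tame. Consequently $\psi_n-\Sigma_n$, $\varphi_n-|\Sigma_n|$ and $\|T_n\|/\|S_n\|-|\Sigma_n|$ are bounded in probability.
\end{lemma}
\begin{proof}
The matrix $T_n-\Sigma_nS_n$ is the sum over $1\le j\le n$ of $gYh$, where $g=S_nS_j^{-1}$, $h=S_j$ and $Y=X_j-\xi_jI$. Let $\Pi,\widetilde\Pi$ be the orthogonal projections onto $Z_j,\tZ_j$. Then $\widetilde\Pi Y\Pi=0$, so
\[
gYh=gY(I-\Pi)h+g(I-\widetilde\Pi)Y\Pi h .
\]
We have $\|Y\|\le C/\Delta_j$ and $\|S_n\|\ge|\ip{g^*\tZ_n}{hZ_0}|=\|g\|\|h\|\Delta_j/(r_{0,j}\tilde r_{j,n})$. Applying \eqref{eq:proj} to $h$ and to $g^*$ gives
\[
\frac{\|gYh\|}{\|S_n\|}\le C\Big(\frac{r_{0,j}\tilde r_{j,n}}{\Delta_j}\Big)^2\big(\rho(h)+\rho(g)\big).
\]
By \eqref{eq:tame}, the $p$-th moment of the right side is at most $C(e^{-cj}+e^{-c(n-j)})$. Summing over $j$ proves the first statement. The second follows because $\|S_n\|/\|S_nx\|$ is tame.
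\end{proof}

\section{Clusters of Small Angles}\label{sec:angles}

In this section we show that small values of $\Delta_n$ occur in short clusters. A \emph{gauge} is a non-decreasing function $G:(0,\infty)\to(0,1]$ such that, for all $t>0$, $\lambda\ge1$ and $k\ge0$,
\begin{enumerate}[label=(G\arabic*)]
\item $G(\lambda t)\le C\lambda G(t)$ and $G(t)\le Ct^c$;
\item $\PP(\Delta_0\le t,\ \Delta_k\le t)\le CG(t)(e^{-ck}+t^c)$.
\end{enumerate}
It suffices to check (G2) for small $t$. A gauge satisfies $\PP(\Delta_0\le t)\le CG(t)$ for all $t$, and $G(t)\ge ct$ for $t\le1$.

We begin with $d=2$. The action of $g$ on $\mathcal P$ has derivative $g'(x)=\|gx\|^{-2}$, and
\begin{equation}\label{eq:mobius}
\delta(g\cdot x,g\cdot y)=\sqrt{g'(x)g'(y)}\,\delta(x,y).
\end{equation}
The lines $W_n:=J\tZ_n$ satisfy $W_n=A_n\cdot W_{n-1}$ and $\Delta_n=\delta(Z_n,W_n)$. Their law $\check\nu$ is the stationary measure of $A_1^{-1}$.

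Let $D(x,t)$ be the closed ball for $\delta$. For a probability measure $\eta$ on $\mathcal P$, put $F_\eta(t):=\eta\otimes\eta\{\delta\le t\}$ and $\eta_t(x):=\eta(D(x,t))/|D(x,t)|$. If $t\le1$ and $I$ runs over a partition of $\mathcal P$ into $\lceil1/t\rceil$ equal arcs, then
\begin{equation}\label{eq:box}
F_\eta(t)\asymp\sum_I\eta(I)^2\asymp t\|\eta_t\|_2^2 .
\end{equation}
Indeed, each ball of radius $t$ is covered by boundedly many of the arcs, and conversely. The Cauchy--Schwarz inequality now gives, for $\lambda\ge1$,
\begin{equation}\label{eq:doubling}
F_\eta(\lambda t)\le C\lambda F_\eta(t),\qquad \PP(\Delta_0\le t)\le C\sqrt{F_\nu(t)F_{\check\nu}(t)}.
\end{equation}

The next lemma is the known spectral gap of the quasi-regular representation (compare \cite{DG}). We include a short proof.

\begin{lemma}\label{lm:gap}
Let $d=2$. For non-negative $u,v\in L^2(dx)$ and $k\ge0$,
\[
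\E\int u(x)\,v(S_k\cdot x)\sqrt{S_k'(x)}\,dx\le Ce^{-ck}\|u\|_2\|v\|_2 .
\]
\end{lemma}
\begin{proof}
Since $S_k'(x)=\rho(S_k)\|S_k\|^2/\|S_kx\|^2$, \eqref{eq:tame} gives $\PP(S_k'(x)\ge1)\le Ce^{-ck}$ uniformly in $x$. The same holds for $S_k^{-1}$, because $\|S_k^{-1}x\|=\|S_k^*Jx\|$. By Cauchy--Schwarz, the region $S_k'(x)\ge1$ contributes at most $\sup_x\PP(S_k'(x)\ge1)^{1/2}\|u\|_2\|v\|_2$. On the remaining region, substitute $y=S_k\cdot x$ and argue in the same way with $S_k^{-1}$.
\end{proof}

\begin{lemma}\label{lm:max}
Let $d=2$ and $\eta\in\{\nu,\check\nu\}$. Put $h^\eta_t(x):=\sup_{0<r\le t}\eta(D(x,r))/\sqrt r$. For $t\le1\le\lambda$,
\[
\|h_t^\eta\|_2^2\asymp F_\eta(t),\qquad F_\eta(t/\lambda)\le C\lambda^{-c}F_\eta(t).
\]
\end{lemma}
\begin{proof}
We treat $\nu$; for $\check\nu$, exchange $S_k$ and $S_k^{-1}$. Write $H(t)=\|h_t^\nu\|_2^2$. By \eqref{eq:box} and (C2),
\[
cF_\nu(t)\le H(t)\le C\sum_{j\ge0}F_\nu(2^{-j}t)<\infty .
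\]
Fix $k$. By compactness there is $M\ge2$ such that $g=S_k^{-1}$ almost surely satisfies $2g'\le M$ and $g\cdot D(x,r)\subset D(g\cdot x,2rg'(x))$ for all $x$ and all $r\le1/M$. Stationarity says $\nu(D(x,r))=\E\,\nu(g\cdot D(x,r))$, so
\[
h^\nu_{t/M}(x)\le\sqrt2\ \E\big[\sqrt{g'(x)}\,h_t^\nu(g\cdot x)\big].
\]
By Lemma \ref{lm:gap} and duality, we can choose $k$ so that $H(t/M)\le H(t)/2$ for all $t\le1$.

Separating the radii below and above $t/M$ gives $H(t)\le H(t/M)+CF_\nu(t)$. Hence $H(t)\le2CF_\nu(t)$, which is the first claim. Iterating $H(t/M)\le H(t)/2$ gives the second.
\end{proof}

\begin{prop}\label{prop:gauge2}
If $d=2$, then $G=\sqrt{F_\nu F_{\check\nu}}$ is a gauge.
\end{prop}
\begin{proof}
(G1) follows from \eqref{eq:doubling} and (C2). For (G2), let $t$ be small and put $g=S_k$, $x=Z_0$, $y=W_k$. These are independent, and the event in (G2) is
\[
E=\{\delta(x,g^{-1}\cdot y)\le t,\ \delta(g\cdot x,y)\le t\}.
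\]
We cover it by three cases.

\emph{Case 1: $\|gx\|\ge3t\|g\|$.} For $z\in D(x,t)$ we have $\big|\|gz\|-\|gx\|\big|\le\sqrt2\,t\|g\|$, so $g'(z)\asymp g'(x)$. Put $t(z):=t\min\{1,1/g'(z)\}$. On $E$, \eqref{eq:mobius} gives
\[
\delta(g\cdot x,y)\le\min\{t,Cg'(x)t\}\le Cg'(x)t(x).
\]
Hence every $z\in D(x,t(x))$ satisfies $t(z)\asymp t(x)$ and
\[
x\in D(z,Ct(z)),\qquad y\in D\big(g\cdot z,Cg'(z)t(z)\big).
\]
These points $z$ have mass at least $c$ for the measure $dz/t(z)$. By Fubini's theorem, the probability of this part of $E$, given $g$, is at most
\[
C\int\nu\big(D(z,Ct(z))\big)\,\check\nu\big(D(g\cdot z,Cg'(z)t(z))\big)\frac{dz}{t(z)}
\le C\int h^\nu_{Ct}(z)\,h^{\check\nu}_{Ct}(g\cdot z)\sqrt{g'(z)}\,dz .
\]
By Lemmas \ref{lm:gap} and \ref{lm:max}, the expectation of the right side is at most $Ce^{-ck}G(t)$.

\emph{Case 2: $\|g^{-1}y\|\ge3t\|g\|$.} Since $\|g^{-1}\|=\|g\|$, this is Case 1 with $(g,x,y)$ replaced by $(g^{-1},y,x)$.

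\emph{Case 3: $\|gx\|<3t\|g\|$ and $\|g^{-1}y\|<3t\|g\|$.} Given $(g,x)$, the second inequality has probability at most $Ct^c$ by (C2). Also by (C2), given $(g,x)$ we have $\|g^{-1}y\|\ge c\|g\|$ with probability at least $1/2$. Since $\Delta_0=|\det(gx,y)|/\|g^{-1}y\|\le\|gx\|/\|g^{-1}y\|$, it follows that
\[
\PP(\|gx\|<3t\|g\|)\le2\,\PP(\Delta_0\le Ct)\le CG(t).
\]
So this case has probability at most $CG(t)t^c$.
\end{proof}

\begin{prop}\label{prop:gauged}
Let $d\ge2$. If $\nu$ and $\nu^*$ have $L^2$ densities, then $G(t)=\min\{t,1\}$ is a gauge.
\end{prop}
\begin{proof}
For $d=2$, use Proposition \ref{prop:gauge2} and \eqref{eq:box}. Let $d\ge3$ and $t\le1/2$, and put $M_t(x):=\nu^*\{y:|\ip xy|\le t\}$.

By the Funk--Hecke formula, the kernel $\mathbf 1_{\{|\ip xy|\le t\}}$ acts on spherical harmonics of degree $l$ by the scalar $c_d\int_{-t}^tp_l(s)(1-s^2)^{(d-3)/2}ds$, where $p_l$ is the Gegenbauer polynomial normalised by $p_l(1)=1$. For $|s|\le1/2$ we have $|p_l(s)|\le C(1+l)^{-1/2}$ \cite[Theorem 7.32.2]{Szego}. So $M_t$ has norm at most $Ct$ in the Sobolev space $H^{1/2}$, and hence $\|M_t\|_{2p}\le Ct$ for some $p>1$. As $\nu$ has an $L^2$ density, $\E M_t(Z_k)^p\le Ct^p$.

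If $E$ depends only on $(\omega_j)_{j\le k}$, H\"older's inequality now gives
\[
\PP(E,\ \Delta_k\le t)=\E[\mathbf 1_EM_t(Z_k)]\le Ct\,\PP(E)^{1-1/p}.
\]
In the same way, $\PP(E',\ \Delta_0\le t)\le Ct\,\PP(E')^{1-1/p}$ if $E'$ depends only on the future.

Choose unit vectors $a,b$, depending on $S_k$, with $\big\|S_k/\|S_k\|-ab^*\big\|=\rho(S_k)$. If $\Delta_k\le t$, then $|\ip{\tZ_k}a\ip b{Z_0}|\le t+\rho(S_k)$. So one of the events
\[
E=\{\ip b{Z_0}^2\le t+\rho(S_k)\},\qquad E'=\{\ip{\tZ_k}a^2\le t+\rho(S_k)\}
\]
occurs. By (C2) and (C3), each has probability at most $C(t^c+e^{-ck})$. This proves (G2).
\end{proof}

\section{Characteristic Functions}\label{sec:char}

Write $\chi_n(\theta):=\E e^{i\theta\Sigma_n}$. We first show that cutting $\Sigma_n$ into two independent pieces causes an error that does not depend on their lengths.

\begin{prop}\label{prop:mult}
Let $G$ be a gauge. For all $m,n\ge0$ and $0<\theta\le1/2$,
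\[
|\chi_{m+n}(\theta)-\chi_m(\theta)\chi_n(\theta)|\le CG(\theta).
\]
In particular, if $n=qL+r$ with $0\le r<L$, then
\begin{equation}\label{eq:blocks}
|\chi_n(\theta)-\chi_L(\theta)^q\chi_r(\theta)|\le C\frac nLG(\theta).
\end{equation}
\end{prop}
\begin{proof}
Put $w_j=e^{i\theta\xi_j}-1$. For $-m<j\le0<k\le n$, put
\[
U_j=w_j\exp\Big(i\theta\sum_{-m<l<j}\xi_l\Big),\qquad V_k=w_k\exp\Big(i\theta\sum_{k<l\le n}\xi_l\Big).
\]
By stationarity and telescoping, $\chi_{m+n}-\chi_m\chi_n=\sum_{j,k}\kappa_{j,k}$, where $\kappa_{j,k}:=\E[U_jV_k]-\E U_j\,\E V_k$. We bound $\kappa_{j,k}$ in two ways.

First, $|w_j|\le C\sum_{a\ge0}2^{-a}\mathbf 1_{\{\Delta_j\le2^a\theta\}}$. By (G1),
\[
\E|w_j|\le C\sum_{a\ge0}\min\{2^{-a},G(\theta)\}\le CG(\theta)^{3/4}.
\]
Taking the geometric mean of the one-time bound at the smaller scale and of (G2) at the larger scale gives
\[
\PP(\Delta_j\le2^a\theta,\ \Delta_k\le2^b\theta)\le C\,2^{(a+b)/2}G(\theta)\big(e^{-c(k-j)}+(2^{\max\{a,b\}}\theta)^c\big)^{1/2}.
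\]
We may assume $c\le1/2$. Multiplying by $2^{-a-b}$ and summing bounds $\E|w_jw_k|$, and we obtain
\begin{equation}\label{eq:near}
|\kappa_{j,k}|\le CG(\theta)\big(e^{-c(k-j)}+\theta^c\big).
\end{equation}

Second, let $q=\lfloor(j+k)/2\rfloor$. Resample the coordinates after time $q$, and mark the new variables by primes. For $l\le q$, the variables $Z_l$ and $X_l$ are unchanged, and
\[
|\xi_l-\xi_l'|\le\frac{C\,\delta(\tZ_l,\tZ_l')}{\Delta_l\Delta_l'}\le C\,\frac{\tilde r_{l,q}\tilde r_{l,q}'}{\Delta_l\Delta_l'}\,\rho(S_qS_l^{-1}).
\]
By \eqref{eq:tame}, $\E\min\{1,|\xi_l-\xi_l'|\}\le Ce^{-c(q-l)}$. Summing over $l\le j$ shows that $U_j$ is within $Ce^{-c(q-j)}$, in $L^1(\PP)$, of its conditional expectation given $(\omega_l)_{l\le q}$. Likewise, $V_k$ is within $Ce^{-c(k-q)}$ of its conditional expectation given $(\omega_l)_{l>q}$. The two conditional expectations are bounded and independent, so
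\begin{equation}\label{eq:far}
|\kappa_{j,k}|\le Ce^{-c(k-j)}.
\end{equation}

At most $l$ pairs have $k-j=l$. Use \eqref{eq:near} for $k-j\le K\log(1/\theta)$ and \eqref{eq:far} otherwise, with $K$ a large constant. The total is at most
\[
CG(\theta)\big(1+\theta^c\log^2(1/\theta)\big)+C\theta\le CG(\theta).\qedhere
\]
\end{proof}

A block of fixed length is handled by a singular integral. Let $\iota$ be the weak limit of $(2t)^{-1}\mathbf 1_{\{|\ip xy|\le t\}}\,dx\,dy$ as $t\downarrow0$. It is a finite rotation-invariant measure on pairs of orthogonal lines, and its marginals are multiples of $dx$.

\begin{lemma}\label{lm:sing}
Let $\|X\|\le R$, put $\xi(x,y)=\ip y{Xx}/\ip yx$, and let $\zeta:\mathcal P\times\mathcal P\to[1/R,R]$ be smooth. Let $u,v\in L^2(dx)$, and write $uv$ for $u(x)v(y)$. As $t\downarrow0$,
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\frac1{2t}\iint_{|\ip xy|\le t\zeta}uv\,dx\,dy\to\int\zeta\,uv\,d\iota$;
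\item $\displaystyle\iint_{|\ip xy|>t\zeta}\xi\,uv\,dx\,dy$ tends to a limit $\mathrm{pv}$ that does not depend on $\zeta$;
\item $\displaystyle\frac1t\iint(e^{it\xi}-1)\,uv\,dx\,dy\to i\,\mathrm{pv}-\pi\int|\ip y{Xx}|\,uv\,d\iota$.
\end{enumerate}
For $t\le1$, the three left sides are bounded by $C_R\|u\|_2\|v\|_2$.
\end{lemma}
\begin{proof}
Put $s=\ip xy$ and
\[
P_t=\frac t{s^2+t^2},\qquad K_t=\frac{\ip y{Xx}\,s}{s^2+t^2}.
\]
Considering $|s|\le t$ and $|s|>t$ separately shows that the three kernels are $O(P_t)$, $K_t+O(P_t)$ and $iK_t+O(P_t)$. The kernel $P_t$ is uniformly bounded on $L^2$ by Schur's test.

For $K_t$, lift to the sphere and absorb the coordinates of $x$ and $y$ into $u$ and $v$. It remains to treat $s/(s^2+t^2)$. Given the plane spanned by $x$ and $y$, their joint density on its unit circle is proportional to $(1-s^2)^{(d-2)/2}=1+O(s^2)$. The term $O(s^2)$ gives a bounded kernel. The main term is a convolution on the circle with uniformly bounded Fourier coefficients, since for $t=\sinh\eta$,
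\[
\frac{\cos\alpha}{\cos^2\alpha+t^2}=\frac2{\cosh\eta}\sum_{j\ge0}(-1)^je^{-(2j+1)\eta}\cos\big((2j+1)\alpha\big).
\]
Averaging over planes and using Cauchy--Schwarz proves the uniform bounds.

It now suffices to prove convergence for smooth $u,v$. Fix $x$, and write the line $y$ as $\R(\tau x+y')$, where $\tau\in\R$ and $y'\perp x$ is a unit vector. Then $dy$ is proportional to $(1+\tau^2)^{-d/2}d\tau\,dy'$, and $\xi=\ip x{Xx}+q/\tau$ with $q=\ip{y'}{Xx}$. The cut-off lies at $\tau=\pm t\zeta(x,y')+O(t^2)$. This gives (a) and (b), with the usual principal value in $\tau$.

For (c), let $\Phi(\tau)$ be the smooth integrable weight. Dominated convergence gives
\begin{align*}
\frac1t\int_0^\infty\sin(tq/\tau)\big(\Phi(\tau)-\Phi(-\tau)\big)d\tau&\to\mathrm{p.v.}\!\int\frac q\tau\,\Phi(\tau)\,d\tau,\\
\frac1t\int\big(1-\cos(tq/\tau)\big)\Phi(\tau)\,d\tau=\int\big(1-\cos(q/\tau)\big)\Phi(t\tau)\,d\tau&\to\pi|q|\Phi(0).
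\end{align*}
The factor $e^{it\ip x{Xx}}$ supplies the remaining part of $i\,\mathrm{pv}$.
\end{proof}

\begin{cor}\label{cor:upper}
Let $d=2$ and $G=\sqrt{F_\nu F_{\check\nu}}$. For $n\ge1$, $0<\theta\le1/2$ and $0<t\le1/4$,
\[
|\chi_n(\theta)-1|\le CnG(\theta),\qquad \PP(|\Sigma_n|>1/t)\le CnG(t).
\]
\end{cor}
\begin{proof}
By Proposition \ref{prop:mult}, it suffices to prove the first bound for $n=1$. Condition on $\omega_1$. Move $Z_1$ and $\tZ_1$ independently to uniform points $x\in D(Z_1,\theta)$ and $y\in D(\tZ_1,\theta)$. This changes $P_\theta$ by a bounded factor and $K_\theta$ by $O(P_\theta)$. Therefore
\[
(e^{i\theta\xi_1}-1)/\theta=iK_\theta(x,y)+O(P_\theta(x,y)).
\]
The points $x,y$ are independent, with densities $(A_1\nu)_\theta$ and $\nu^*_\theta$. By \eqref{eq:box} and \eqref{eq:doubling}, the product of their $L^2$ norms is at most $CG(\theta)/\theta$. The $L^2$ bounds for $K_\theta$ and $P_\theta$ give the first claim. The second follows from the standard inequality $\PP(|\Sigma_n|>1/t)\le(2t)^{-1}\int_{-2t}^{2t}(1-\chi_n(\theta))\,d\theta$.
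\end{proof}

\section{Asymptotic Behaviour for Symmetric Walks}\label{sec:sym}

In this section $d=2$ and $\mu$ is symmetric. Then $\check\nu=\nu$, so $F=F_\nu$ is a gauge and $\PP(\Delta_0\le t)=F(t)$. Since $\nu$ has no atoms, $F$ is continuous and $a_n$ is well defined by \eqref{eq:an}.

\begin{lemma}\label{lm:lower}
Assume (N1) or (N2). There are $\ell\ge1$ and $c>0$ such that, for every positive multiple $L$ of $\ell$ and all $t$ below a threshold depending on $L$,
\[
\PP(|\Sigma_L|>1/t)\ge cLF(t).
\]
\end{lemma}
\begin{proof}
Suppose that $E_j\subset\{\Delta_{j\ell}\le t\}$, $1\le j\le L/\ell$, are events with $\PP(E_j)\ge cF(t)$. By (G2) and the second moment method, when $Lt^c\le1$,
\begin{equation}\label{eq:union}
\PP\Big(\bigcup_jE_j\Big)\ge\frac{\big(\sum_j\PP(E_j)\big)^2}{\sum_{j,k}\PP(E_j\cap E_k)}\ge cLF(t).
\end{equation}
By (G1), it suffices to choose the $E_j$ so that $|\Sigma_L|>c/t$ with conditional probability at least $c$ on their union.

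Assume (N1), and take $\ell=1$ and $E_j=\{\Delta_j\le t\}$. With $g_k=S_kS_j^{-1}$ and $Y=\sum_{k=1}^Lg_k^{-1}X_kg_k$, we have $|\Sigma_L|=|\ip{\tZ_j}{YZ_j}|/\Delta_j$. Moreover,
\[
\ip{JZ_j}{YZ_j}=\det(Z_j,YZ_j)=\sum_{k=1}^L\det(g_kZ_j,X_kg_kZ_j)\ge c,
\]
because all terms are positive and $g_j=I$. On $E_j$ we have $\tZ_j=\pm JZ_j+O(t)$, and $\|Y\|$ is bounded in terms of $L$. So $|\Sigma_L|>c/(2t)$ on $E_j$ when $t$ is small.

Assume (N2). For a word $w$ in the support of $\omega_1$, write $S_w+\epsilon T_w$ for the product of its letters $A+\epsilon B$ modulo $\epsilon^2$. Squaring the word given by (N2), we find $w$ with $S_w=I$ and $Y:=T_w$ not scalar.

The group $\Gamma$ generated by the support of $\mu$ is Zariski dense in $SL(2,\R)$, being strongly irreducible and contracting. The span of $\{gYg^{-1}-Y:g\in\Gamma\}$ is therefore non-zero. It is invariant under conjugation by $\Gamma$, so it equals $\mathfrak{sl}(2,\R)$.

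By symmetry, each $g\in\Gamma$ has words $u,\bar u$ with $S_u=g$ and $S_{\bar u}=g^{-1}$. The words $uw\bar u$ and $wu\bar u$ have the same length, both have $S=I$, and
\[
T_{uw\bar u}-T_{wu\bar u}=gYg^{-1}-Y .
\]
Choose three elements $g$ for which these differences span $\mathfrak{sl}(2,\R)$, and take powers of the words to equalise their lengths. We obtain a finite set $\mathcal W$ of words of a common length $\ell$, all with $S=I$, whose differences $T_v-T_{v'}$ span $\mathfrak{sl}(2,\R)$. If $x\perp y$, then $yx^*\in\mathfrak{sl}(2,\R)$. So by compactness, for unit vectors $x,y$ with $|\ip xy|$ small enough,
\begin{equation}\label{eq:switch}
\max_{v,v'\in\mathcal W}|\ip y{(T_v-T_{v'})x}|\ge c .
\end{equation}

Let $E_j$ be the event that the $j$-th block of $\ell$ letters lies in $\mathcal W$ and $\Delta_{j\ell}\le t$. When this block lies in $\mathcal W$, we have $\Delta_{j\ell}=\delta(Z_{(j-1)\ell},W_{j\ell})$, and the right side is independent of the block. Hence $\PP(E_j)=\PP(\mathcal W)F(t)$.

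Replace the $j$-th block by another word of $\mathcal W$. This does not change $Z$ or $\tZ$ at the block boundaries, so it changes neither the events $E_k$ nor the terms $\xi_l$ outside the block. By \eqref{eq:sum}, a word $v\in\mathcal W$ in this block contributes $\ip{\tZ_{j\ell}}{T_vZ_{j\ell}}/\ip{\tZ_{j\ell}}{Z_{j\ell}}$ to $\Sigma_L$.

Now condition on $j$ being the first index for which $E_j$ occurs, and on all letters outside the $j$-th block. By \eqref{eq:switch}, two choices of the block give values of $\Sigma_L$ at least $c/t$ apart. So $|\Sigma_L|\ge c/(2t)$ with conditional probability at least $\min_{v\in\mathcal W}\PP(v)$.
\end{proof}

\begin{thm}\label{thm:growth}
Let $d=2$, let $\mu$ be symmetric, and assume (N1) or (N2). Let $\Theta_n$ be any of $\|T_n\|/\|S_n\|$, $\varphi_n$ and $\psi_n$. Then, for all $K\ge1$ and $\epsilon>0$,
\[
\limsup_{n\to\infty}\PP(|\Theta_n|>Ka_n)\le CK^{-c},\qquad
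\limsup_{n\to\infty}\ \sup_{b\in\R}\PP(|\Theta_n-b|\le\epsilon a_n)\le C\epsilon .
\]
\end{thm}
\begin{proof}
Since $a_n\to\infty$, Lemma \ref{lm:red} allows us to replace $\Theta_n$ by $\Sigma_n$. For large $n$, Corollary \ref{cor:upper} and Lemma \ref{lm:max} give
\[
\PP(|\Sigma_n|>Ka_n)\le CnF\big(1/(Ka_n)\big)\le CK^{-c}.
\]

For the second bound, fix a multiple $L$ of $\ell$ and a number $\lambda>1$. For small $\theta>0$, Lemma \ref{lm:lower} and Corollary \ref{cor:upper} give
\[
1-\operatorname{Re}\chi_L(\theta)\ge\frac c{\lambda^2}\,\PP\Big(\frac1\lambda<\theta|\Sigma_L|\le1\Big)\ge\frac{cL}{\lambda^2}\big(cF(\lambda\theta)-CF(\theta)\big).
\]
By Lemma \ref{lm:max} we can fix $\lambda$, independently of $L$, so that the right side is at least $cLF(\theta)$. We have $|\chi_L|^2=1-2(1-\operatorname{Re}\chi_L)+|1-\chi_L|^2$, and the last term is $O(L^2F(\theta)^2)$. Hence
\[
|\chi_L(\theta)|\le e^{-cLF(\theta)}
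\]
for $\theta$ below a threshold depending on $L$, with $c$ independent of $L$.

Fix $\tau\ge1$ and put $\theta=\tau/a_n$. For large $n$, Lemma \ref{lm:max} and \eqref{eq:doubling} give $c\tau^c\le nF(\theta)\le C\tau$. So \eqref{eq:blocks} yields
\[
\limsup_{n\to\infty}|\chi_n(\tau/a_n)|\le e^{-c\tau^c}+C\tau/L .
\]
Letting $L\to\infty$ removes the last term. Finally, Esseen's inequality \cite{Esseen} states that
\[
\sup_b\PP(|\Sigma_n-b|\le\epsilon a_n)\le C\epsilon\int_0^{1/\epsilon}|\chi_n(\tau/a_n)|\,d\tau .
\]
By the reverse Fatou lemma, the upper limit of the integral is at most $1+\int_1^\infty e^{-c\tau^c}d\tau<\infty$.
\end{proof}

\begin{cor}\label{cor:dich}
Under the assumptions of Theorem \ref{thm:growth}:
\begin{enumerate}[label=(\alph*)]
\item $cn\le a_n\le Cn^C$, and no subsequence of $\Theta_n/n$ converges in probability to a constant;
\item if $\nu$ has an $L^2$ density, then $a_n\asymp n$ and $\Theta_n/n$ is tight;
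\item otherwise $|\Theta_n|/n\to\infty$ in probability.
\end{enumerate}
\end{cor}
\begin{proof}
With $t=1/a_n$ we have $a_n/n=F(t)/t$, and $ct\le F(t)\le Ct^c$. By \eqref{eq:box}, $F(t)/t\asymp\|\nu_t\|_2^2$. This is bounded if $\nu$ has an $L^2$ density. If it is bounded along some sequence $t\to0$, then $\nu$ has an $L^2$ density by weak compactness. All three statements now follow from Theorem \ref{thm:growth}.
\end{proof}

\section{Asymptotic Behaviour for Square-Integrable Densities}\label{sec:cauchy}

In this section $d\ge2$ is arbitrary, $\mu$ need not be symmetric, and $\nu,\nu^*$ have densities $f,f^*\in L^2(dx)$. The scale of the limit law will be an integral over sequences with $\Delta_0=0$.

Let $\PP_x^-$ be the law of the past given $Z_0=x$, and let $\PP_y^+$ be the law of the future given $\tZ_0=y$. Define a finite measure on $\Omega$ by
\[
\Q:=\int\PP_x^-\otimes\PP_y^+\ f(x)f^*(y)\,d\iota(x,y).
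\]
Its past and future marginals are absolutely continuous with respect to those of $\PP$. So all $Z_k$ and $\tZ_k$ exist $\Q$-almost everywhere, and $\tZ_0\perp Z_0$ there.

We will condition on finitely many consecutive coordinates. The lines $Z_k,\tZ_k$ then remain independent, and for fixed $k$ their densities are bounded in $L^2$ uniformly in the conditioned values. Also, $\Q$ is the $\PP$-average of the measures constructed in the same way from the conditional laws. This is Bayes' formula, which holds for almost every $x$ and almost every $y$, and hence $\iota$-almost everywhere.

For $k\in\mathbb Z$, put
\[
\Lambda_k:=\|S_kZ_0\|\,\|(S_k^*)^{-1}\tZ_0\|,\qquad N_k:=\ip{\tZ_0}{S_k^{-1}X_kS_kZ_0}.
\]
The $N_k$ are defined up to a common sign. We have $|N_k|\le C\Lambda_k$, $\Delta_0=\Lambda_k\Delta_k$, and
\begin{equation}\label{eq:cocycle}
\Lambda_{j+k}=\Lambda_k\cdot(\Lambda_j\circ\sigma^k),\qquad N_{j+k}=\pm\Lambda_k\cdot(N_j\circ\sigma^k),
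\end{equation}
where the sign does not depend on $j$. The identity in the next lemma is an analogue of the time change formula of \cite{BS}.

\begin{lemma}\label{lm:Q}
The sum $\Lambda:=\sum_{k\in\mathbb Z}\Lambda_k$ is finite $\Q$-almost everywhere. For measurable $\Phi\ge0$ and $k\in\mathbb Z$,
\[
\int\Lambda_k\cdot(\Phi\circ\sigma^k)\,d\Q=\int\Phi\,d\Q .
\]
\end{lemma}
\begin{proof}
When $\tZ_0\perp Z_0$, \eqref{eq:proj} gives $\Lambda_k\le\rho(S_k)\tilde r_{0,k}^2$ for $k\ge0$, and $\Lambda_k\le\rho(S_k^{-1})r_{k,0}^2$ for $k\le0$. The first bound depends only on the future and the second only on the past. By \eqref{eq:tame} they are summable $\PP$-almost surely, hence $\Q$-almost everywhere.

Let $\Psi$ be a product of bounded functions of the past, of $\omega_1$, and of $(\omega_j)_{j\ge2}$. By stationarity,
\[
\frac1{2t}\E[\Psi;\ \Delta_0\le t\Lambda_1]=\frac1{2t}\E[\Psi;\ \Delta_1\le t]=\frac1{2t}\E[\Psi\circ\sigma^{-1};\ \Delta_0\le t].
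\]
Given $\omega_1$, the variable $\Lambda_1$ is a smooth positive function of $(Z_0,\tZ_0)$. Apply Lemma \ref{lm:sing}(a) to both ends, conditioning on $\omega_1$ on the left. This gives $\int\Lambda_1\Psi\,d\Q=\int\Psi\circ\sigma^{-1}d\Q$. A monotone class argument proves the identity for $k=1$, and \eqref{eq:cocycle} extends it to all $k$.
\end{proof}

\begin{thm}\label{thm:cauchy}
Let $d\ge2$, and suppose that $\nu$ and $\nu^*$ have $L^2$ densities. Then
\[
\bar\xi:=\lim_{t\downarrow0}\E[\xi_1;\ \Delta_1>t],\qquad
\beta:=\pi\int\frac{\big|\sum_{k\in\mathbb Z}N_k\big|}{\sum_{k\in\mathbb Z}\Lambda_k}\,d\Q
\]
exist and are finite. With $\mathcal C$ a standard Cauchy variable,
\[
\frac{\psi_n}n\Rightarrow\bar\xi+\beta\,\mathcal C,\qquad
\frac{\varphi_n}n\Rightarrow|\bar\xi+\beta\,\mathcal C|,\qquad
\frac1n\frac{\|T_n\|}{\|S_n\|}\Rightarrow|\bar\xi+\beta\,\mathcal C| .
\]
\end{thm}
\begin{proof}
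The limit $\bar\xi$ exists by Lemma \ref{lm:sing}(b), applied conditionally on $\omega_1$. The integrand defining $\beta$ is bounded.

Fix $L$ and put $\mathcal I=\{-L+1,\dots,0\}$. Then $\Sigma_L$ has the law of
\[
\sum_{k\in\mathcal I}\xi_k=\frac{\ip{\tZ_0}{XZ_0}}{\ip{\tZ_0}{Z_0}},\qquad X=\sum_{k\in\mathcal I}S_k^{-1}X_kS_k .
\]
Condition on $(\omega_k)_{k\in\mathcal I}$. For $k\in\mathcal I$, the ratio $\Delta_k/\Delta_0$ is then a smooth positive function of $(Z_k,\tZ_k)$. So $\E[\xi_k;\ \Delta_0>t]\to\bar\xi$ by Lemma \ref{lm:sing}(b). Part (c) of that lemma now gives
\[
\lim_{\theta\downarrow0}\frac{\chi_L(\theta)-1}\theta=iL\bar\xi-\pi b_L,\qquad b_L:=\int\Big|\sum_{k\in\mathcal I}N_k\Big|\,d\Q .
\]
By Proposition \ref{prop:gauged} and \eqref{eq:blocks}, for each $\tau>0$,
\begin{equation}\label{eq:almost}
\limsup_{n\to\infty}\big|\chi_n(\tau/n)-\exp(i\tau\bar\xi-\pi\tau b_L/L)\big|\le C\tau/L .
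\end{equation}

It remains to find the limit of $b_L/L$. Put $\Phi_{\mathcal I}=|\sum_{j\in\mathcal I}N_j|/\Lambda$. By \eqref{eq:cocycle}, $\Phi_{\mathcal I}=\Phi_{\mathcal I-k}\circ\sigma^k$. So Lemma \ref{lm:Q} gives
\[
\frac{b_L}L=\frac1L\sum_{k\in\mathbb Z}\int\Lambda_k\Phi_{\mathcal I}\,d\Q=\int\frac1\Lambda\cdot\frac1L\sum_{k\in\mathbb Z}\Big|\sum_{j\in\mathcal I-k}N_j\Big|\,d\Q .
\]
For any summable sequence $(N_j)$, the quantity $\frac1L\sum_k|\sum_{j\in\mathcal I-k}N_j|$ is at most $\sum_j|N_j|$. It tends to $|\sum_jN_j|$ as $L\to\infty$: this is clear for finitely supported sequences, and follows in general by approximation. Dominated convergence gives $\pi b_L/L\to\beta$.

Letting $L\to\infty$ in \eqref{eq:almost}, and conjugating for $\tau<0$, we get $\chi_n(\tau/n)\to e^{i\tau\bar\xi-\beta|\tau|}$. Thus $\Sigma_n/n\Rightarrow\bar\xi+\beta\,\mathcal C$, and Lemma \ref{lm:red} finishes the proof.
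\end{proof}

\begin{thm}\label{thm:rigid}
Under the assumptions of Theorem \ref{thm:cauchy}, suppose also that the support of $\mu$ generates a dense subsemigroup of $SL(d,\R)$. Then $\beta=0$ if and only if there is a fixed matrix $Y$ such that $B_1-(YA_1-A_1Y)\in\R A_1$ almost surely.
\end{thm}
\begin{proof}
If $B_j=YA_j-A_jY+\lambda_jA_j$, then $T_n=YS_n-S_nY+(\sum_{j=1}^n\lambda_j)S_n$. So $\psi_n/n\to\E\lambda_1$ in probability, and $\beta=0$.

For the converse, we first show that $f>0$ almost everywhere. The matrices that map $\{f>0\}$ into itself modulo null sets form a closed semigroup. By stationarity it has full $\mu$-measure, so it is $SL(d,\R)$. In particular $\{f>0\}$ is rotation-invariant modulo null sets, and so has full measure. The same argument applies to $f^*$.

Let $v_X$ be the vector field on $\mathcal P$ generated by a matrix $X$; thus $v_X(x)$ is the projection of $Xx$ onto $x^\perp$. We have $g_*v_X=v_{gXg^{-1}}$, and $v_X=0$ only for scalar $X$. Define a tangent vector at $Z_0$ by
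\[
U:=\sum_{k\le0}v_{S_k^{-1}X_kS_k}(Z_0).
\]
By \eqref{eq:proj}, the $k$-th term has norm at most $C\rho(S_k^{-1})r_{k,0}^2$, so the series converges almost surely. The vector $U$ depends only on the past, and
\begin{equation}\label{eq:U}
U\circ\sigma=(A_1)_*U+v_{X_1}(Z_1).
\end{equation}

Suppose $\beta=0$. Then $\ip{\tZ_0}U+\sum_{k\ge1}N_k=0$ holds $\Q$-almost everywhere. Under $\PP_x^-\otimes\PP_y^+$ the two summands are independent, so each is constant. Since $f,f^*>0$, it follows that for almost every $x$ and almost every $y\perp x$, the variable $\ip yU$ is $\PP_x^-$-almost surely constant. Such vectors $y$ span $x^\perp$. Hence $U=w(Z_0)$ for a measurable vector field $w$. As $Z_0$ is independent of $\omega_1$, \eqref{eq:U} shows that almost surely
\[
w-(A_1)_*w=v_{X_1}\quad\text{almost everywhere on }\mathcal P .
\]

Consider the set of $g\in SL(d,\R)$ such that $w-g_*w=v_{Y(g)}$ almost everywhere for some traceless $Y(g)$. It is a subgroup. It is closed, because $g\mapsto g_*w$ is continuous in measure and the fields $v_X$ form a finite-dimensional space. It has full $\mu$-measure, so it is $SL(d,\R)$.

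The map $Y(\cdot)$ is continuous and satisfies $Y(gh)=Y(g)+gY(h)g^{-1}$. Finite-dimensional representations of $SL(d,\R)$ are completely reducible, so this cocycle has the form $Y(g)=Y-gYg^{-1}$ for a fixed $Y$. Therefore $X_1-Y+A_1YA_1^{-1}$ is almost surely scalar. Multiplying by $A_1$ on the right gives the claim.
\end{proof}

\section{Examples}\label{sec:ex}

Example \ref{ex:power} shows that no single power of $n$ bounds $\|T_n\|/\|S_n\|$ under the hypotheses of \cite{Wang}. Example \ref{ex:cauchy} evaluates the Cauchy parameters. Example \ref{ex:needed} shows that neither symmetry nor the condition on $B$ can simply be dropped from Theorem \ref{thm:growth}.

\begin{exmp}\label{ex:power}
Fix an integer $p\ge1$ and let
\[
P=\begin{pmatrix}4^p+1&-1\\1&0\end{pmatrix},\qquad Q=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
These matrices generate $SL(2,\mathbb Z)$. Let $\mu$ be uniform on $\{P^{\pm1},Q^{\pm1}\}$, and let $B_n=JA_n$.

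As in Halperin's example \cite{ST}, we use long runs of a single matrix. The top eigenvalue $\lambda$ of $P$ exceeds $4^p$. Take a closed arc $I$ that avoids the repelling line of $P$ and has $\nu(I)\ge1/2$. Then $P^k\cdot I$ has diameter at most $C\lambda^{-2k}$, and by stationarity its mass is at least $4^{-k}/2$. So $F(C\lambda^{-2k})\ge16^{-k}/4$, which gives $a_n\ge cn^{\log\lambda/\log4}$. By Theorem \ref{thm:growth},
\[
\frac1{n^p}\frac{\|T_n\|}{\|S_n\|}\to\infty\quad\text{in probability}.
\]

More generally, Corollary \ref{cor:dich}(c) applies, under (N1) or (N2), to every finitely supported symmetric walk generating a lattice of $SL(2,\R)$. Indeed, $\nu$ is then singular, by Guivarc'h and Le Jan \cite{GLJ} for non-uniform lattices and by the recent preprint of Kosenko and Tiozzo \cite{KT} for uniform ones.
\end{exmp}

\begin{exmp}\label{ex:cauchy}
Let $d=2$, let $\mu$ be symmetric with $\nu=f\,dx$ and $f\in L^2$, and let $B_n=JA_n$. Then $\xi_1=\ip{W_1}{Z_1}/\det(W_1,Z_1)$ is antisymmetric in the i.i.d. pair $(Z_1,W_1)$, so $\bar\xi=0$. Under $\Q$ we may take $\tZ_0=JZ_0$, and then $N_k=\Lambda_k=\|S_kZ_0\|^2$. Since $\iota$ has total mass $1/\pi$, we get $\beta=\pi\Q(\Omega)=\int f^2dx$. Thus
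\[
\frac{\psi_n}n\Rightarrow\|f\|_2^2\ \mathcal C .
\]
The simplest instance is $A_1=K\operatorname{diag}(2,1/2)K'$ with $K,K'$ independent uniform rotations, where $f=1$. Finitely supported symmetric measures with continuous $f$ were constructed by Bourgain \cite{Bourgain}. The symmetric measures of Benoist and Quint \cite{BQ18} have continuous stationary densities on the flag variety. They give finitely supported instances of Theorem \ref{thm:cauchy} in higher dimensions.
\end{exmp}

\begin{exmp}\label{ex:needed}
If all matrices in the support of $\mu$ have positive entries, then $\Delta_0$ is bounded below. So $\xi_1$ is bounded, and $\psi_n/n\to\E\xi_1$ in probability by the ergodic theorem and Lemma \ref{lm:red}. This holds even for $B_n=JA_n$, which satisfies (N1).

Next let $P,Q$ freely generate a Schottky subgroup of $SL(2,\R)$, and let $\mu$ be uniform on $\{P^{\pm1},Q^{\pm1}\}$. Choose $B(P)$ and $B(Q)$ arbitrarily, put $B(g^{-1})=-g^{-1}B(g)g^{-1}$, and let $B_n=B(A_n)$. Adjacent inverse letters cancel modulo $\epsilon^2$, so $T_n$ can be computed from the reduced word of $S_n$. Reduced words in a Schottky group are uniform quasi-geodesics, so every splitting $gh$ of such a word has $\|g\|\|h\|\le C\|gh\|$. Hence $\|T_n\|\le Cn\|S_n\|$. However, $\nu$ is carried by the limit set, which has Lebesgue measure zero, so $a_n/n\to\infty$.
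\end{exmp}

\begin{thebibliography}{99}
\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015).
\bibitem{BJMW} K. Bartkiewicz, A. Jakubowski, T. Mikosch and O. Wintenberger, Stable limits for sums of dependent infinite variance random variables, \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{BS} B. Basrak and J. Segers, Regularly varying multivariate time series, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups}, Springer, 2016.
\bibitem{BQ18} Y. Benoist and J.-F. Quint, On the regularity of stationary measures, \emph{Israel J. Math.} 226 (2018).
\bibitem{BD} J. Bezerra and P. Duarte, Upper bound on the regularity of the Lyapunov exponent for random products of matrices, arXiv:2208.03575.
\bibitem{BoLe} J. Bochi and P. Lessa, On the distribution of the angle between Oseledets spaces, arXiv:2503.04612.
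\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.
\bibitem{Bourgain} J. Bourgain, Finitely supported measures on $SL_2(\R)$ which are absolutely continuous at infinity, Lecture Notes in Math. 2050, Springer, 2012.
\bibitem{DH} R. A. Davis and T. Hsing, Point process and partial sum convergence for weakly dependent random variables with infinite variance, \emph{Ann. Probab.} 23 (1995).
\bibitem{DG} Y. Derriennic and Y. Guivarc'h, Th\'eor\`eme de renouvellement pour les groupes non moyennables, \emph{C. R. Acad. Sci. Paris} 277 (1973).
\bibitem{Esseen} C. G. Esseen, On the Kolmogorov--Rogozin inequality for the concentration function, \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966).
\bibitem{GLJ} Y. Guivarc'h and Y. Le Jan, Asymptotic winding of the geodesic flow on modular surfaces and continuous fractions, \emph{Ann. Sci. \'Ecole Norm. Sup.} 26 (1993).
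\bibitem{KT} P. Kosenko and G. Tiozzo, Singularity of harmonic measure for finitely supported random walks, arXiv:2609.19115.
\bibitem{Ruelle} D. Ruelle, Analyticity properties of the characteristic exponents of random matrix products, \emph{Adv. Math.} 32 (1979).
\bibitem{ST} B. Simon and M. Taylor, Harmonic analysis on $SL(2,\R)$ and smoothness of the density of states in the one-dimensional Anderson model, \emph{Comm. Math. Phys.} 101 (1985).
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{Wang} F. Wang, Some limit theorems regarding products of random matrices I: directional derivative of the Lyapunov exponent, arXiv:2209.07750.
\end{thebibliography}
\end{document}
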